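# Qualification-Free Optimality Conditions without Termwise Convexity: The Exact Condition on the Directions

Claude

*Autonomous unpublished manuscript*

We study convex programs whose constraint functions are sums of a polynomial and of continuous functions of finitely many fixed, pairwise nonproportional linear forms. Each constraint function is real-valued and convex, but its terms need not be convex. We prove that all feasible programs of this kind have zero duality gap, and satisfy the multiplier conditions of Li and Jeyakumar at their solutions, if and only if every proper subset of the forms is linearly independent. If convexity is assumed only on an open convex neighbourhood of a polyhedral ground set, the exact condition for zero gap is linear independence of all the forms. Examples show the role of the assumptions.

## 1. Introduction

Let $f,g_1,\dots,g_n$ be real-valued convex functions on $\mathbb R^m$, and let $\bar x$ be feasible for
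$$\inf\{f(x): g_i(x)\le 0,\ i=1,\dots,n\}.\tag{1}$$
Li and Jeyakumar [11] proved that, when the $g_i$ are separable, $\bar x$ solves (1) if and only if
$$0\in\partial f(\bar x)+\sum_{i=1}^n\partial_{\epsilon_k}(\lambda_k^ig_i)(\bar x)\ \text{ for all }k,\qquad \lambda_k^ig_i(\bar x)\to0,\qquad \epsilon_k\to0,\tag{2}$$
for suitable $\epsilon_k\ge0$ and $\lambda_k\in\mathbb R^n_+$. No constraint qualification is needed. Their proof rests on Tseng's zero duality gap theorem [15].

A separable convex function has two features: it is a sum of functions of one variable, and these functions are convex. For separable functions the second feature is automatic. We ask how much of the theory is due to the first alone. Fix a set $A=\{a_1,\dots,a_N\}$ of nonzero, pairwise nonparallel vectors, and let $\mathcal R(A)$ consist of the functions
$$g(x)=p(x)+\sum_{j=1}^N\phi_j(\langle a_j,x\rangle),\tag{3}$$
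where $p$ is a polynomial and each $\phi_j:\mathbb R\to\mathbb R$ is continuous. For which $A$ are the convex members of $\mathcal R(A)$ qualification-free constraints?

Our aim is to show that this happens **exactly when every proper subset of $A$ is linearly independent**. Thus (2) extends to all convex constraints of the form "polynomial plus separable", even when neither part is convex. One more term $\phi(x_1+\dots+x_m)$ can be allowed, but then no further direction can. In the plane, any three directions are safe, while any four admit a duality gap with one constraint and $p=0$.

The closest earlier results are Tseng's theorem and Rockafellar's theorem for faithfully convex functions [14], which covers convex polynomials; see also [2]. If $p=0$ and all the $\phi_j$ are convex, the substitution $t_j=\langle a_j,x\rangle$ reduces (3) to Tseng's setting, for every $A$. Our class contains functions with no decomposition into convex ridge terms and a faithfully convex term. The existence of convex decompositions of partially separable functions was studied by Griewank and Toint [9]. General criteria for zero duality gap appear in [3, 6, 8]; using them still requires verifying a condition on the given data. As in [11, Theorem 4.3], our data are real-valued, so the extended-real-valued results of [15] are not subsumed.

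Section 2 collects notation and facts about convex functions that are affine on a ray. Section 3 describes the functions (3) along such rays. Section 4 contains the duality and multiplier theorems and their converses.

## 2. Preliminaries on Convex Functions and Affine Rays

We use the notation of [13]. In particular, $u\in\partial_\epsilon g(x)$ means that $\langle u,y-x\rangle\le g(y)-g(x)+\epsilon$ for all $y$, and $N_B(x)$ is the normal cone of $B$ at $x$. We write $t_j=\langle a_j,x\rangle$ and call $\phi_j(t_j)$ a *ridge function*. The symbol $\partial_v$, for a vector $v$, denotes differentiation along $v$ in the sense of distributions. A convex function $\mathbb R^m\to\mathbb R$ is *faithfully convex* if, whenever it is affine on a segment, it is affine on the line through that segment.

Throughout, $\Omega\subseteq\mathbb R^m$ is open and convex.

**Lemma 2.1.** *Let $g:\Omega\to\mathbb R$ be convex. Suppose that $z+td\in\Omega$ and $g(z+td)=g(z)+\beta t$ for all $t\ge0$. Then $\Omega+\mathbb R_+d=\Omega$, and $t\mapsto g(x+td)-\beta t$ is nonincreasing on $\mathbb R_+$ for each $x\in\Omega$. Moreover,*
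$$g^d(x):=\lim_{t\to\infty}\big(g(x+td)-\beta t\big)$$
*is finite, convex and continuous on $\Omega+\mathbb Rd$, and $g^d(x+td)=g^d(x)+\beta t$. The convergence is locally uniform on $\Omega$.*

*Proof.* Write $x=(1-\theta)x'+\theta z$ with $x'\in\Omega$ and $0<\theta<1$. Then $x+td=(1-\theta)x'+\theta(z+td/\theta)\in\Omega$. It follows that the convex function $g(x+td)-\beta t$ of $t\ge0$ is bounded above, hence nonincreasing. It is bounded below because any $u\in\partial g(z+d)$ satisfies $\langle u,d\rangle=\beta$. The limit is therefore a finite convex function on an open set, and Dini's theorem applies. □

Applying the lemma to $\pm d$ shows that a convex function on $\mathbb R^m$ which is affine on a line is affine, with the same slope, on every parallel line.

We say that a convex function $g$ has **property (R)** on $\Omega$ if, in every situation of Lemma 2.1 and for every $y\in\Omega$,
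$$g^d\text{ affine on }[z,y]\quad\Longrightarrow\quad g(y+td)=g^d(y+td)\text{ for all large }t.$$
The case $d=0$ is allowed and is trivial. Faithfully convex functions have (R), because for them $g^d=g$.

If a sum of convex functions is affine on a convex set, so is each summand. Hence property (R) and faithful convexity are both preserved by nonnegative linear combinations.

We shall also use the following fact about a polynomial $q$ and a nonempty $\Omega$:
$$q(\cdot+td)\text{ converges in }\mathcal D'(\Omega)\text{ as }t\to\infty\quad\Longrightarrow\quad\partial_dq=0.\tag{4}$$
Indeed, its pairing with a test function is a convergent polynomial in $t$, and so is constant.

## 3. Convex Sums of Ridge Functions and Their Minimizing Sequences

We first show that minimum sets are polyhedral, whatever $A$ is. The device of isolating one ridge term by differentiation is classical [7, 12].

**Lemma 3.1.** *Let $g\in\mathcal R(A)$ be convex on a polyhedron $C$, and let $q$ be faithfully convex. Then the set $B$ of minimizers of $g+q$ on $C$ is a polyhedron.*

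*Proof.* We may assume that $B$ has more than one point. Let $M=\operatorname{aff}B$. The function $q$ is affine on $B$, hence on $M$. Choose an origin in $M$, absorb the ridge terms that are constant on $M$, and merge those whose directions become parallel. Then $h=(g+q)|_M$ has the form (3) on $M$, and we reuse the notation of (3) for it.

Fix $j$. For each $i\ne j$, choose $v_i\in M$ with $\langle a_i,v_i\rangle=0$ and $\langle a_j,v_i\rangle\ne0$. Apply $\partial_{a_j}^{\,r}\prod_{i\ne j}\partial_{v_i}$ to $h$, where $r\ge1$ exceeds $\deg p$. Since $h$ is constant on $B$, some derivative of $\phi_j$ vanishes on the open interval $\langle a_j,\operatorname{ri}B\rangle$. So $\phi_j$ is a polynomial on the closure $I_j$ of this interval.

Consequently $h$ agrees with a polynomial on the polyhedron $K=\{x\in M:t_j\in I_j\text{ for all }j\}$, which contains $B$. This polynomial is constant on an open subset of $M$, so $h$ is constant on $K$. Thus $B=C\cap K$. □

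The next lemma separates $g$ from its limit along an affine ray.

**Lemma 3.2.** *Suppose that every proper subset of $A$ is linearly independent, and let $g\in\mathcal R(A)$ satisfy the assumptions of Lemma 2.1. Put $S=\{j:\langle a_j,d\rangle\ne0\}$, and rescale so that $\langle a_j,d\rangle=1$ for $j\in S$. Then the representation (3) can be chosen so that, on $\Omega$,*
$$g=g^d+\ell+\sum_{j\in S}\phi_j(t_j),\tag{5}$$
*where $\ell$ is affine and $\phi_j''(t_j+t)\to0$ in $\mathcal D'(\Omega)$ as $t\to\infty$, for each $j\in S$. If $S=\{1,\dots,N\}$, then $g^d$ is a polynomial on $\Omega$.*

*Proof.* For each $j$ there are vectors $u,v$ such that
$$\langle a_j,u\rangle=\langle a_j,v\rangle=1,\qquad\langle a_i,u\rangle\langle a_i,v\rangle=0\quad(i\ne j).$$
This is clear if $A$ is independent. Otherwise $N\ge3$, and we choose distinct $k,l\ne j$ and take $u,v$ biorthogonal to $a_j$ within $A\setminus\{a_k\}$ and $A\setminus\{a_l\}$, respectively. The operator $D_j=\partial_u\partial_v$ annihilates all functions of $t_i$ for $i\ne j$, and
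$$D_jg=D_jp+\phi_j''(t_j).\tag{6}$$
By Lemma 2.1, each derivative of positive order of $g(\cdot+td)$ converges in $\mathcal D'(\Omega)$ to the corresponding derivative of $g^d$.

Let $j\in S$. For $w\perp a_j$, (6) gives $\partial_wD_jg=\partial_wD_jp$, so $\partial_w\partial_dD_jp=0$ by (4). Hence $\partial_dD_jp=R_j'''(t_j)$ for some polynomial $R_j$ of one variable. Transfer $R_j(t_j)$ from $p$ to the $j$th ridge term. This leaves $D_ip$ unchanged for $i\ne j$. We may therefore assume that $\partial_dD_jp=0$ for all $j\in S$.

Now (6) shows that $\phi_j''(t_j+t)\to D_jg^d-D_jp$. The limit is annihilated by $\partial_d$ and by every $\partial_w$ with $w\perp a_j$, so it is a constant. Transferring a multiple of $t_j^2$ makes this constant zero.

Finally put $G=p+\sum_{j\notin S}\phi_j(t_j)$. We have shown that $\nabla^2G(\cdot+td)\to\nabla^2g^d$. The ridge terms of $G$ are invariant along $d$, so $\nabla^2p(\cdot+td)$ converges. By (4), it is independent of $t$. Thus $\nabla^2G=\nabla^2g^d$, and $\ell=G-g^d$ is affine. This proves (5). If $S$ contains every index, then $g^d=p-\ell$. □

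**Theorem 3.3.** *A function $g\in\mathcal R(A)$ has property (R) on $\Omega$ in each of the following cases:*

(a) *$A$ is linearly independent and $g$ is convex on $\Omega$;*

(b) *every proper subset of $A$ is linearly independent and $g$ is convex on $\mathbb R^m$.*

*Proof.* In case (b) we may take $\Omega=\mathbb R^m$. Let $z,d,y$ be as in (R), with $g^d$ affine on $[z,y]$. Translate so that $z=0$, and use (5). The function
$$r=g-g^d=\ell+\sum_{j\in S}\phi_j(t_j)$$
is nonnegative on $\Omega$, vanishes on $\mathbb R_+d$, and satisfies $r(x+td)\to0$ for each $x\in\Omega$.

We must show that $r(y+td)=0$ for large $t$. This holds if every $\phi_j$ with $j\in S$ is affine on $(0,\infty)$, for then $r(y+td)$ is eventually affine in $t$ and tends to zero.

*Case 1: $\{a_j:j\in S\}$ is independent.* Fix $j\in S$, and choose $w$ with $\langle a_j,w\rangle=1$ and $\langle a_i,w\rangle=0$ for the other $i\in S$. Put $\mu=\ell(w)-\ell(0)$. For each $t>0$, the function $s\mapsto r(td+sw)$ has a local minimum at $0$. Hence every point of $(0,\infty)$ is a local minimizer of the continuous function $\phi_j(t)+\mu t$. On a compact subinterval, the set of its maximizers is then nonempty, closed and relatively open. So this function is constant, as required.

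*Case 2: $\{a_j:j\in S\}$ is dependent.* Then we are in case (b), $S$ contains every index, and $g^d$ is a convex polynomial. Being affine on $[0,y]$, it is affine on $\mathbb Ry$. Both $\partial_yg^d$ and $\partial_dg^d$ are therefore constant. Put $b_i=\langle a_i,y\rangle$.

Suppose first that all the $b_i$ equal some $b$. Then $v=y-bd$ is orthogonal to $A$, so $r(x+v)-r(x)$ is constant. Taking $x=td$ and letting $t\to\infty$ shows that the constant is zero. Hence $r(y+td)=r((b+t)d)=0$ for large $t$.

Otherwise, fix any $j$ and choose $k$ with $b_k\ne b_j$. For $v=y-b_kd$, convexity of $g$ and (5) give
$$0\le\partial_v^2g=\sum_{i\ne k}(b_i-b_k)^2\phi_i''(t_i)\quad\text{on }\mathbb R^m.\tag{7}$$
Since $A\setminus\{a_k\}$ is independent, there is $w$ with $\langle a_j,w\rangle=0$ and $\langle a_i,w\rangle=1$ for $i\ne j,k$. Translate (7) by $tw$ and let $t\to\infty$. The $j$th term is unchanged, and the others tend to zero by Lemma 3.2. Thus $\phi_j''\ge0$.

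So all the $\phi_j$ are convex. Their sum is affine on $\mathbb R_+$ because $r(td)=0$ there, and hence each of them is affine on $\mathbb R_+$. □

The following example shows that case (a) goes beyond termwise convexity. It will be used again in Section 4.

**Example 3.4.** For $s\in\mathbb R$ and $c$ in a Euclidean space $W$, let
$$H(s,c)=(|s|-1)_+^4+(s^2+33)\|c\|^2+\|c\|^4.$$
Its second derivative in the direction $(\sigma,\xi)$ satisfies
$$H''\ge\big(12(|s|-1)_+^2+2\|c\|^2\big)\sigma^2+8s\sigma\langle c,\xi\rangle+66\|\xi\|^2+8\langle c,\xi\rangle^2.$$
If $|s|\le2$, the cross term is at least $-\|c\|^2\sigma^2-64\|\xi\|^2$. If $|s|\ge2$, it is at least $-2s^2\sigma^2-8\langle c,\xi\rangle^2$, and $12(|s|-1)^2\ge3s^2$. Therefore $H$ is convex, and
$$H''\ge\sigma^2+\|\xi\|^2\quad\text{whenever }|s|\ge2\text{ or }\|c\|\ge1.\tag{8}$$

Let $W\ne\{0\}$. Then $H$ is not a finite sum of convex ridge functions and a faithfully convex function. If it were, each summand would be affine on $[-1,1]\times\{0\}$, and hence on $[-\frac12,\frac12]\times\{c\}$ for small $c$. But $H$ is strictly convex on that segment when $c\ne0$.

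Property (R) controls minimizing sequences. For related notions of good asymptotic behaviour, see [1].

**Lemma 3.5.** *Let $h$ be convex with property (R) on $\Omega$, and let $C\subseteq\Omega$ be a polyhedron. Suppose that the minimizers of $h$ on $C$ form a nonempty polyhedron $B$. If $x_k\in C$ and $h(x_k)\to\min_Ch$, then $\operatorname{dist}(x_k,B)\to0$.*

*Proof.* Assume $\min_Ch=0$, and suppose that $\operatorname{dist}(x_k,B)\ge\delta>0$ along a subsequence. Move $x_k$ towards its projection $b_k$ on $B$. By convexity we may then assume that
$$x_k=b_k+e_k,\qquad\|e_k\|=\delta,\qquad e_k\in N_B(b_k),\qquad h(x_k)\to0.$$
Write $B$ as a polytope plus the cone generated by finitely many vectors $d_i$. Passing to a further subsequence, we obtain $e_k\to e$ and a fixed index set $I$ with
$$b_k=z_k+\sum_{i\in I}\tau_{ki}d_i,\qquad z_k\in B,\quad z_k\to z,\quad\tau_{ki}\to\infty.$$
Put $d=\sum_{i\in I}d_i$ and $\tau_k=\max_{i\in I}\tau_{ki}$, both being zero if $I$ is empty.

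By Lemma 2.1, $h$ is nonincreasing along each $d_i$. The point $z_k+e_k+\tau_kd=x_k+\sum_{i\in I}(\tau_k-\tau_{ki})d_i$ lies in $C$, and
$$h^d(z_k+e_k)\le h(z_k+e_k+\tau_kd)\le h(x_k)\to0.$$
The polyhedron $C+\mathbb Rd$ is closed, so it contains $z+e$. On it, $h^d$ is continuous and nonnegative. Hence $h^d$ vanishes at $z+e$ and at $z$, and therefore on $[z,z+e]+\mathbb Rd$.

Translate this segment along $d$ into $C$ and apply (R). We obtain $z+e+td\in B$ for some $t$. For large $k$ and $i\in I$ we have $b_k\pm d_i\in B$, so $e_k\perp d_i$. Thus
$$0\ge\langle e_k,z+e+td-b_k\rangle=\langle e_k,z+e-z_k\rangle\to\delta^2,$$
a contradiction. □

## 4. Convex Programs with Nonconvex Ridge Terms

Let $C\subseteq\Omega$ be a polyhedron, and let $f,g_1,\dots,g_n$ be real-valued and convex on $\Omega$. The primal and dual values are
$$v(P)=\inf\{f(x):x\in C,\ g_i(x)\le0,\ 1\le i\le n\},$$
$$v(D)=\sup_{\lambda\in\mathbb R^n_+}\ \inf_{x\in C}\Big\{f(x)+\sum_{i=1}^n\lambda^ig_i(x)\Big\}.$$
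We always assume that $(P)$ is feasible.

Call a function *admissible* if it is a finite sum of functions, each of which is faithfully convex or satisfies (a) or (b) of Theorem 3.3. Different summands may use different sets $A$. The induction in the next proof is of the facial reduction type; compare [4, 14].

**Theorem 4.1.** *If $g_1,\dots,g_n$ are admissible, then $v(P)=v(D)$.*

*Proof.* By weak duality we may assume that $v(P)$ is finite. The convex perturbation function of $(P)$ has biconjugate equal to $v(D)$ at zero, so it suffices to prove that this function is lower semicontinuous at zero. This follows from the implication
$$x_k\in C,\quad\limsup_kg_i(x_k)\le0\ \ (1\le i\le n)\quad\Longrightarrow\quad\limsup_kf(x_k)\ge v(P).\tag{9}$$

We first describe how to move such a sequence. Let $C'\subseteq C$ be a polyhedron with $z\in C'$, and suppose that $\operatorname{dist}(x_k,C')\to0$. Let $y_k$ be the projection of $x_k$ on $C'$. Choose $\theta_k\in(0,1)$ with $\theta_k\to0$ and $\|y_k-x_k\|/\theta_k\to0$. Then
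$$x_k':=(1-\theta_k)y_k+\theta_kz=(1-\theta_k)x_k+\theta_kz_k,$$
where $x_k'\in C'$ and $z_k\to z$. Convexity and continuity at $z$ give $\limsup F(x_k')\le\limsup F(x_k)$ for every convex $F:\Omega\to\mathbb R$. So in proving (9) we may replace $(x_k)$ by a sequence in $C'$.

We prove (9), for all polyhedra $C\subseteq\Omega$, by induction on $n$. The case $n=0$ is trivial. If some $\hat x\in C$ satisfies all the constraints strictly, then for each $\theta\in(0,1)$ the point $(1-\theta)x_k+\theta\hat x$ is eventually feasible. Letting $k\to\infty$ and then $\theta\to0$ gives (9).

Otherwise, by the convex theorem of the alternative [13, Theorem 21.1], there is $\mu\in\mathbb R^n_+\setminus\{0\}$ with $h=\sum_i\mu^ig_i\ge0$ on $C$. Say $\mu^n>0$. The set $B=\{x\in C:h(x)=0\}$ contains the feasible set, and $h(x_k)\to0$. By Lemma 3.1, $B$ is a polyhedron. By Theorem 3.3, $h$ has property (R). Lemma 3.5 therefore allows us to move the sequence into $B$.

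On $B$, the function $g_n$ is affine. Thus $C'=\{x\in B:g_n(x)\le0\}$ is a nonempty polyhedron, and Hoffman's error bound for linear inequalities [10] gives $\operatorname{dist}(x_k,C')\to0$. Move the sequence into $C'$. The constraints $g_1,\dots,g_{n-1}$ on $C'$ define the original feasible set, so the induction hypothesis applies. □

**Corollary 4.2.** *Let $C=\Omega=\mathbb R^m$, and let the $g_i$ be admissible. A feasible point $\bar x$ solves (1) if and only if (2) holds.*

*Proof.* If $\bar x$ is optimal, it minimizes $\langle u,\cdot\rangle$ on the feasible set for some $u\in\partial f(\bar x)$. Theorem 4.1 gives $\lambda_k\in\mathbb R^n_+$ such that
$$\langle u,x-\bar x\rangle+\sum_i\lambda_k^ig_i(x)\ge-1/k\quad\text{for all }x.$$
Taking $x=\bar x$ yields $-1/k\le\lambda_k^ig_i(\bar x)\le0$. By the $\epsilon$-sum formula for finite convex functions,
$$-u\in\partial_{1/k}\Big(\sum_i\lambda_k^ig_i\Big)(\bar x)\subseteq\sum_i\partial_{1/k}(\lambda_k^ig_i)(\bar x).$$
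Conversely, for any convex data, (2) implies
$$f(x)+\sum_i\lambda_k^ig_i(x)\ge f(\bar x)+\sum_i\lambda_k^ig_i(\bar x)-n\epsilon_k\quad\text{for all }x.\tag{10}$$
Hence $v(D)\ge f(\bar x)$, and $\bar x$ is optimal. □

For the converse we need a suitable position for the directions.

**Lemma 4.3.** *Suppose that $A$ has a linearly dependent proper subset. After rescaling and relabelling, there are distinct $a_0,\dots,a_k,a_*\in A$ with $k\ge2$, weights $w_j>0$, and a vector $d$, such that*
$$a_0=\sum_{j=1}^kw_ja_j,\qquad\sum_{j=1}^kw_j=1,\qquad\langle a_j,d\rangle=1\ \ (0\le j\le k),\qquad\langle a_*,d\rangle=0.$$

*Proof.* Take a dependent subset of least cardinality, and rescale it to $u_0,\dots,u_k$ with $\sum u_j=0$. Then $k\ge2$, and any $k$ of these vectors are independent. Let $a_*$ be another element of $A$. It suffices to find, after relabelling, $d\perp a_*$ with $w_j:=\langle u_j,d\rangle>0$ for $1\le j\le k$. We can then normalize $d$ so that $\sum w_j=1$, and put $a_j=u_j/w_j$ and $a_0=-u_0$.

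Such a $d$ clearly exists if $a_*$ is outside the span of the $u_j$. Otherwise write $a_*=\sum_{j=0}^k\gamma_ju_j$. The $\gamma_j$ are not all equal.

Suppose that they take just two values, on an index set $J$ and on its complement. Then $a_*$ is parallel both to $\sum_{j\in J}u_j$ and to $\sum_{j\notin J}u_j$. Each index set has at least two elements, since $a_*$ is parallel to no $u_j$. So $\{a_*\}\cup\{u_j:j\in J\}$ is a dependent set with at most $k$ elements, a contradiction.

We may therefore relabel so that $\min\gamma_j<\gamma_0<\max\gamma_j$. Then $a_*=\sum_{j=1}^k(\gamma_j-\gamma_0)u_j$ has coefficients of both signs. Choose $w_j>0$ with $\sum_{j=1}^k(\gamma_j-\gamma_0)w_j=0$, and solve $\langle u_j,d\rangle=w_j$ for $1\le j\le k$. □

We can now prove the main result. The construction starts from the Jensen difference of $t\log t$, whose convexity is known from Burbea and Rao [5]. One additional direction, together with a quartic polynomial, lets us make it globally convex without closing its duality gap.

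**Theorem 4.4.** *Consider all feasible programs (1) in which $f:\mathbb R^m\to\mathbb R$ is convex and each $g_i\in\mathcal R(A)$ is convex on $\mathbb R^m$. The following statements are equivalent:*

(i) *every proper subset of $A$ is linearly independent;*

(ii) *every such program has zero duality gap;*

(iii) *condition (2) holds at every solution of every such program.*

*If (i) fails, then (ii) and (iii) fail for a linear objective and one $C^1$ constraint whose polynomial part has degree at most four. If also $m=2$, the polynomial part can be taken to be zero.*

*Proof.* Theorem 4.1 and Corollary 4.2 show that (i) implies (ii) and (iii). Suppose that (i) fails, and apply Lemma 4.3.

*Construction.* Neither $a_*$ nor $a_1$ is parallel to $a_0$. Hence there is $e\perp a_0$ with $\langle a_*,e\rangle=1$ and $\langle a_1,e\rangle\ne0$. Every $x$ has a unique expression
$$x=t_0d+se+c,\qquad s=\langle a_*,x\rangle,\quad c\in W:=\{a_0,a_*\}^\perp.$$
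For $1\le j\le k$ we have $t_j=t_0+y_j(s,c)$, where $y_j(s,c)=\langle a_j,se+c\rangle$ and $\sum w_jy_j=0$. Choose $L>0$ and $T$ such that, for all these $j$,
$$y_j(s,c)^2\le L^2(s^2+\|c\|^2),\qquad T\ge1+3L,\qquad T\ge2/w_j.$$
Let $\phi$ satisfy $\phi''(t)=1/\max\{1,t\}$. Let $\omega$ equal $\phi$ on $[T,\infty)$, and equal the tangent of $\phi$ at $T$ on $(-\infty,T]$. With $H$ from Example 3.4, define
$$J(x)=\sum_{j=1}^kw_j\phi(t_j)-\omega(t_0),\qquad g(x)=J(x)+L^2H(s,c).$$
Then $g\in\mathcal R(A)$. Its polynomial part has degree at most four, and is zero when $m=2$ because then $W=\{0\}$.

*Convexity.* The gradient of $g$ is locally Lipschitz, so it suffices to check the Hessian where $t_0\ne T$. Take a direction $\tau d+\sigma e+\xi$ with $\xi\in W$, and put $\eta_j=y_j(\sigma,\xi)$. If $t_0<T$, then $J''\ge0$. If $t_0>T$, then
$$J''=\sum_{j=1}^k\frac{w_j(\tau+\eta_j)^2}{\max\{1,t_j\}}-\frac{\tau^2}{t_0}.$$
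When all $t_j\ge1$, this is nonnegative by the Cauchy–Schwarz inequality:
$$\tau^2=\Big(\sum_jw_j(\tau+\eta_j)\Big)^2\le t_0\sum_j\frac{w_j(\tau+\eta_j)^2}{t_j}.\tag{11}$$
When some $t_j<1$, the bound $1/t_0\le w_j/2$ gives
$$J''\ge w_j\big((\tau+\eta_j)^2-\tfrac12\tau^2\big)\ge-w_j\eta_j^2\ge-L^2(\sigma^2+\|\xi\|^2).$$
In this case $|y_j(s,c)|>T-1\ge3L$, so $s^2+\|c\|^2>9$ and (8) applies. Thus $g''\ge0$ in all cases.

*The gap.* Since $\phi$ is strictly convex, $J\ge0$, with equality exactly when $t_1=\dots=t_k=t_0\ge T$. Also $H\ge0$, with equality exactly when $c=0$ and $|s|\le1$. As $\langle a_1,e\rangle\ne0$, it follows that
$$\{x:g(x)\le0\}=\{td:t\ge T\}.$$
Take $f(x)=-s$. Then $v(P)=0$, and every feasible point is optimal.

On the other hand, $f(td+e)=-1$. Taylor's formula and $\sum w_jy_j=0$ give $g(td+e)=O(1/t)$ as $t\to\infty$. Hence $v(D)\le-1$, and (ii) fails. By (10), (iii) fails as well. □

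The one linear dependence permitted by Theorem 4.4 relies on convexity on the whole space.

**Theorem 4.5.** *The following statements are equivalent:*

(i) *$A$ is linearly independent;*

(ii) *$v(P)=v(D)$ for every open convex $\Omega$, every polyhedron $C\subseteq\Omega$, and every feasible $(P)$ in which $f:\Omega\to\mathbb R$ and the functions $g_i\in\mathcal R(A)$ are convex on $\Omega$.*

*The equivalence remains true if only constraints with $p=0$ are allowed.*

*Proof.* Theorem 4.1 gives (i) ⇒ (ii). If $A$ is dependent, rescale a minimal dependent subset so that $a_0=\frac1k\sum_{j=1}^ka_j$, with $a_1,\dots,a_k$ independent. Let $\theta(t)=t\log|t|$, with $\theta(0)=0$, and put
$$g=\frac1k\sum_{j=1}^k\theta(t_j)-\theta(t_0),\qquad f=t_0-t_1,$$
$$\Omega=\{x:t_1,\dots,t_k>0\},\qquad C=\{x:t_1,\dots,t_k\ge1\}.$$
By (11), $g$ is convex on $\Omega$. The constraint $g\le0$ means $t_1=\dots=t_k$, so $v(P)=0$.

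Choose $d$ with $\langle a_j,d\rangle=1$ for $0\le j\le k$, and $e\perp a_0$ with $\langle a_1,e\rangle=1$. For fixed $s$, the point $td+se$ lies in $C$ for large $t$, while $g(td+se)\to0$ and $f(td+se)=-s$. Hence $v(D)=-\infty$. □

We close with two examples. Convex real-analytic functions on $\mathbb R^m$ are faithfully convex, so one might expect that $p$ in (3) could be any real-analytic function. The first example shows that it cannot, even for the coordinate directions.

**Example 4.6.** Let
$$\rho(x)=\sqrt{1+x^2}-x-\frac{x}{4(1+x^2)}.$$
Since $x/(1+x^2)=\operatorname{Re}(x+i)^{-1}$, we have $\rho''\ge\frac12(1+x^2)^{-3/2}$. The limits at $\pm\infty$ then give $\rho>0$ and $-2<\rho'<0$. The convergent expansion $1/\rho(x)=4x-2/x+O(x^{-3})$ at $+\infty$ shows that $1/\rho$ is concave on some $[T,\infty)$. On $\mathbb R^2$, put
$$g(x,y)=y^2\rho(x)+M(T-x)_+^2+(|y|-1)_+^4.$$
For $x>T$, the first term is $y^2$ divided by a positive concave function, and so is convex. For $x<T$, the second derivative of $g$ in the direction $(\tau,\eta)$ is at least
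$$2M\tau^2-8|y\tau\eta|+\big(2\rho(T)+12(|y|-1)_+^2\big)\eta^2.$$
This is nonnegative for all $y$ once $M$ is large. Thus the $C^1$ function $g$ is convex, and it is the sum of an analytic and a separable function.

Its feasible set is $[T,\infty)\times\{0\}$, while $g(x,1)\to0$ as $x\to\infty$. For $f=-y$ we obtain $v(P)=0$ and $v(D)\le-1$.

The second example shows that the polynomial cannot always be omitted from the converse part of Theorem 4.4.

**Example 4.7.** Let $A\subset\mathbb R^2\times\mathbb R^2$ consist of three directions in each factor. By Theorem 4.4, some convex member of $\mathcal R(A)$ produces a duality gap. However, a convex member with $p=0$ has the form $h_1(x')+h_2(x'')$, where both summands are convex and satisfy Theorem 3.3(b). Such constraints never produce a gap, by Theorem 4.1. For globally convex constraints with $p=0$, the classification in higher dimensions is therefore a different problem, which we have settled only in the plane.
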